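# The Exact Cost of Data Reuse in Non-Stationary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online tracking of a mean that changes $S$ times in $T$ rounds among $M$ unknown recurring values. Gafni, Iyengar and Zeevi identified contamination of stored data as the main obstacle to reuse in this problem. We determine what contamination costs an optimal learner. As $T/S\to\infty$, the minimax $L_1$ regret is
$$(1+o(1))\Big(\sqrt{8/\pi}\,\sigma\sqrt{MT}+\frac{2\sigma^2}{\Delta_{\min}}\,S\log\frac TS\Big),$$
where $\sigma^2$ is the noise proxy and $\Delta_{\min}$ is the separation between values. The first term is paid even when the changes are known, and the second even when the values are known. Contamination is therefore free to first order. The formula extends to $L_p$ loss with $1\le p<2$ in every fixed dimension, and one anytime policy attains it whenever $S\le T^{1-\Omega(1)}$. For $p<1$ we prove that contamination has an unavoidable cost, of exact order $S^pT^{1-p}$. This cost disappears if the noise is known to be Gaussian.

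## 1 Introduction

### 1.1 Background and Overview

A system that moves among a few regimes meets each of them many times, so data from earlier visits should help with later ones. The difficulty is that the regime is hidden. Samples collected after an unnoticed change are filed under the wrong regime, and they bias every estimate that later uses them.

**The recurrent tracking problem.** Gafni, Iyengar and Zeevi (2026b), henceforth GIZ, isolate this difficulty in a simple model. The mean of a sub-Gaussian sequence changes $S$ times among $M$ separated values, called *classes*, and segments may be arbitrarily short. The learner predicts the current mean and pays its absolute error. For fixed model parameters, GIZ bound the minimax regret by
$$\sqrt{MT}+S\log(T/S)\ \lesssim\ R^\star\ \lesssim\ \sqrt{MT}+S\log^2T .$$
Their algorithm, Exposure-Capped Reuse (ECR), limits the *exposure* of stored data, meaning the total weight that a sample receives in later predictions.

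**Is contamination an inherent cost?** Without its cap, ECR can incur polynomially larger regret (GIZ, App. E). The lower bound above, however, accounts only for estimating the classes and locating the changes. It leaves open whether contamination imposes a third cost on every policy. We answer this question, and the answer depends on the loss.

### 1.2 Main contributions

**Exact minimax regret.** For the loss $\|\widehat\mu_t-\mu_t\|^p$ with $1\le p<2$, we prove upper and lower bounds that agree in their leading constants (Th. 4.1 and 4.2). For $p=1$, this closes the gap above and shows that no further first-order improvement is possible. For $1<p<2$, it establishes the rate suggested heuristically by GIZ (App. G). In fixed dimension, it also supplies the vector lower bound that they leave open (App. H).

**An anytime optimal policy.** Our algorithm, Gated Archive Reuse (GAR), uses different tests for prediction and for storage. A false alarm is expensive when it spoils a prediction, but cheap when it only discards a sample. Storage can therefore react much faster, and it admits only $o(\log(T/S))$ contaminated samples per change. The prediction test calibrates itself to the unknown $S$.

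**A lower bound due to contamination.** For $p<1$, the minimax regret has order $T^{1-p/2}+S^pT^{1-p}$. With Gaussian noise it has order $T^{1-p/2}+S\log(T/S)$ (Th. 4.4). The two-term formula thus fails by a polynomial factor below $p=1$, and no Gaussian construction can reveal the failure.

### 1.3 Related literature

**Online learning with recurrence.** The closest work is GIZ, from which we take the model and the idea of controlling exposure. Gafni et al. (2026a) treat squared loss without recurrence. Bousquet and Warmuth (2002) study recurring experts, and Assos et al. (2026) prove conditional computational lower bounds for a convex analogue. Shamir and Costello (2004) obtain asymptotically matching coding bounds for sources with repeating statistics. These works use other criteria and do not give our results.

**Detection and filtering.** The delay $2\sigma^2\Delta^{-2}\log(1/\text{false-alarm rate})$ is classical for a single change of size $\Delta$ (Lorden, 1971; Lai, 1998). Our detection lower bound adapts Lai's change of measure. Khasminskii and Zeitouni (1996) and Golubev (2000) find sharp filtering errors for slowly switching Markov chains with known parameters. In our setting the path is arbitrary, and the classes, noise law and switching rate are unknown.

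**Adaptive and robust estimation.** Our self-calibrating test is inspired by Benjamini and Hochberg (1995), and by the use of their rule for adaptation to sparsity (Abramovich et al., 2006). The contamination bound is an indistinguishability argument in the tradition of Huber (1964). Its Gaussian counterpart uses moment fitting as in Wu and Yang (2020).

## 2 Problem formulation

The observations are $X_t=\mu_t+\varepsilon_t\in\mathbb R^d$ for $t=1,\dots,T$. The noises are i.i.d., with an unknown law satisfying $\mathbb Ee^{\langle\lambda,\varepsilon_t\rangle}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda$. Norms are Euclidean.

The deterministic sequence $\mu_t$ changes exactly $S$ times and takes $M\ge2$ values $\theta^{(1)},\dots,\theta^{(M)}$. Their pairwise distances lie in $[\Delta_{\min},\Delta_{\max}]$, where $0<(M-1)\Delta_{\min}<\Delta_{\max}$. A *segment* is a maximal interval of constant mean. We write $\mathcal E$ for this class of environments, and $\mathcal E^{\rm G}$ for its subclass with $\mathcal N(0,\sigma^2I)$ noise.

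A possibly randomized policy $\pi$ forms $\widehat\mu_t$ from $X_1,\dots,X_{t-1}$. For $0<p<2$, let
$$R_p(\pi;\nu):=\mathbb E\sum_{t=2}^T\|\widehat\mu_t-\mu_t\|^p,\qquad R_p^\star(\mathcal E):=\inf_\pi\sup_{\nu\in\mathcal E}R_p(\pi;\nu).$$
The main problem of GIZ is the case $p=d=1$.

We fix $p,d,M,\sigma,\Delta_{\min},\Delta_{\max}$ and let
$$h:=\log(T/S)\to\infty .$$
Constants may depend on the fixed parameters. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\mathcal E$. With $Z\sim\mathcal N(0,I)$ and $c_p:=\mathbb E\|Z\|^p$, define
$$V_p:=\frac{c_p\sigma^p}{1-p/2}M^{p/2}T^{1-p/2},\qquad D_p:=2\sigma^2\Delta_{\min}^{p-2}Sh .$$
To first order, $V_p$ is the *perfect-reuse benchmark*: the worst-case regret of an oracle that averages all past samples of the current class. Indeed, with $n_t:=\#\{s\le t:\mu_s=\mu_t\}$, concavity gives
$$c_p\sigma^p\sum_{t\le T}n_t^{-p/2}\le V_p,\tag{1}$$
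with asymptotic equality when the classes are equally frequent.

## 3 The Gated Archive Reuse (GAR) Algorithm

We rescale the data so that $\sigma=1$. GAR has four parameters: a mesh $g>0$, a batch length $\ell$, a batch count $K$, and a forgetting fraction $\eta\in(0,1/4]$. Set $\Lambda:=K\ell$ and $\Gamma:=(g/\sqrt d)\mathbb Z^d$.

Let $\bar X_{t,j}$ be the average of $X_{t-j},\dots,X_{t-1}$. The *window* at round $t>\Lambda$ consists of the preceding $\Lambda$ observations, divided into $K$ consecutive batches of length $\ell$.

### 3.1 Nomination

The *nominee* $z_t$ is the lexicographically first point of $\Gamma$ that lies within $2g$ of at least $3K/4$ batch means. There may be no nominee. A mixture of classes can imitate an intermediate level in this vote only by using many changes.

### 3.2 Veto test

A nominee may be out of date. The evidence against it is the integer
$$U_t:=\Big\lfloor\max_{1\le j\le\Lambda}\tfrac12\Big(\sqrt j\,\big(\|\bar X_{t,j}-z_t\|-3g\big)-\sqrt d\Big)_+^2\Big\rfloor,$$
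which is undefined when there is no nominee. The nominee is *vetoed* if
$$\#\{s\le t:U_s=U_t\}\ \ge\ \Lambda^3\,t\,e^{-U_t}.\tag{2}$$
Thus a level of evidence is trusted once it has occurred more often than noise can explain.

### 3.3 Gated archives

Each $z\in\Gamma$ has an *archive*, a chronological list of samples. A sample $X_s$ with $s>\Lambda$ enters archive $z$ if
$$\|\bar X_{s,j}-z\|\le4g\quad\text{for all }\ell\le j\le\Lambda.\tag{3}$$
This gate does not look at $X_s$. It therefore introduces no selection bias, and sample splitting is unnecessary.

Let $N_t(z)$ count the entries of archive $z$ observed before time $t-\Lambda$, and let $k_t(z):=\#\{s\le t:z_s=z\}$.

> **Algorithm 1 (GAR).** For $t\le\Lambda$, predict $X_{t-1}$. For $t>\Lambda$:
>
> 1. Compute the nominee $z=z_t$, if any, and apply the veto test (2).
> 2. If $z$ exists, is not vetoed, and $N:=N_t(z)\ge k_t(z)/4$, then *reuse*. Average entries $\lfloor\eta N\rfloor+1,\dots,N$ of archive $z$, and predict the projection of this average onto the closed ball of radius $3g$ around $z$.
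> 3. Otherwise, predict $\bar X_{t,\ell}$.
> 4. Observe $X_t$ and append it to every archive that passes (3).

### 3.4 Tuning

For $L\ge1$, the policy GAR$(L)$ uses
$$g=L^{-1/20},\qquad\ell=\lceil L^{4/5}\rceil,\qquad K=\lceil L^{2/5}\rceil,\qquad\eta=g/4 .$$
Let $L_t$ be the largest power of two not exceeding $\log(et)$. At round $t$, *anytime GAR* outputs the prediction of GAR$(L_t)$ run from round 1. Its only input is $\sigma$.

**Computational complexity.** With prefix sums, a round takes $O(\Lambda+K^2)$ arithmetic operations and table lookups. Anytime GAR replays the history only when $L_t$ doubles, so its amortized cost is $O(\log^{6/5}t)$ per round.

## 4 Regret analysis

### 4.1 Upper bound

**Theorem 4.1 (Regret of GAR).** *Let $1\le p<2$. Then*
$$\sup_{\nu\in\mathcal E}R_p(\mathrm{GAR}(h);\nu)\le(1+o(1))(V_p+D_p).$$
*For every fixed $\beta>0$, anytime GAR satisfies the same bound whenever $S\le T^{1-\beta}$.*

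**Proof sketch.** The full proof is in Appendix A.

**Step 1: Calibration.** Rule (2) acts like a threshold at $h+O(\log h)$, although it uses neither $S$ nor $T$.

**Step 2: Bias and variance.** The gate admits $O(S\ell)$ contaminated samples, each with exposure $O(\log(1/\eta))$. Their total effect is $o(Sh)$. Once a class has been seen often enough, almost all of its samples are kept, and estimation costs $(1+o(1))V_p$.

**Step 3: Delay.** An outdated class at distance $\delta$ survives for at most $(2+o(1))\sigma^2h/\delta^2$ rounds. Outside a negligible set of rounds, each segment pays for at most one such class.

### 4.2 Lower bound

**Theorem 4.2 (Sharp minimax lower bound).** *For $0<p<2$,*
$$R_p^\star(\mathcal E)\ge R_p^\star(\mathcal E^{\rm G})\ge(1-o(1))(V_p+D_p).$$

**Corollary 4.3 (Exact cost of reuse).** *For $1\le p<2$, $R_p^\star(\mathcal E)=(1+o(1))(V_p+D_p)$. In particular, $R_p^\star(\mathcal E)/V_p\to1$ if and only if $S=o(T^{1-p/2}/\log T)$.*

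Taking $p=d=1$ gives the formula in the abstract.

**Proof sketch.** A first phase visits the classes in turn and forces the estimation cost. A short second phase holds the remaining changes at random positions. Since delay depends only logarithmically on spacing, shortening this phase does not affect its constant, and the two costs add. See Appendix B.

### 4.3 The cost of contamination

**Theorem 4.4 (Minimax rates for $p<1$).** *For $0<p<1$,*
$$R_p^\star(\mathcal E)\asymp T^{1-p/2}+S^pT^{1-p},\qquad R_p^\star(\mathcal E^{\rm G})\asymp T^{1-p/2}+S\log(T/S).$$

For example, $p=1/2$ and $S\asymp T^{3/4}$ give the rates $T^{7/8}$ and $T^{3/4}\log T$. Over $\mathcal E$, the perfect-reuse rate is attainable exactly when $S=O(\sqrt T)$, for every $p<1$.

**Proof sketch.** One-round visits to another class, occurring independently at rate of order $S/T$, can be absorbed into the noise law. Doing so shifts the mean by order $S/T$ and leaves the law of the data unchanged. GAR with a constant batch length matches the resulting bound. When the noise is Gaussian, moment fitting separates the visits from the noise. See Appendix C.

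### 4.4 Discussion and extensions

GAR lets its exposure grow slowly. Under a fixed budget, even an anytime linear oracle with clean data loses a constant factor. To see this, take $p=d=1$ and estimate a Gaussian mean from $n$ samples with weights $w_n=(w_{n,1},\dots,w_{n,n})$ summing to one. The expected error is $\sigma\sqrt{2/\pi}\,\|w_n\|$, and perfect reuse has $\|w_n\|=n^{-1/2}$.

**Proposition 4.5 (Cost of a fixed budget).** *Suppose deterministic weights $w_{n,i}\ge0$ satisfy $\sum_{i\le n}w_{n,i}=1$ for all $n$, and $\sum_{n\ge i}w_{n,i}\le B<\infty$ for all $i$. Then*
$$\limsup_{N\to\infty}\frac{\sum_{n\le N}\|w_n\|}{\sum_{n\le N}n^{-1/2}}\ \ge\ \sup_{0<a<1}\frac{1-aB}{\sqrt{1-a^2+2a\log a}}\ >\ 1 .$$

The proof is in Appendix D.

Unlike the upper bound of GIZ, our results are asymptotic, and the error term in Theorem 4.1 decays slowly. We make no claim that GAR outperforms ECR at practical horizons.

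## 5 Conclusions

For $1\le p<2$, the minimax cost of data reuse is asymptotically the sum of the estimation and detection costs. For $p<1$, contamination adds a term that no policy can avoid when the noise law is unknown. The leading constant of that term remains open, as do sharp constants when the dimension or the number of classes grows.

## References

- Abramovich, F., Benjamini, Y., Donoho, D., and Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48.
- Assos, A., Brahmbhatt, A., and Hazan, E. (2026). Tracking a small set of experts in online convex optimization. arXiv:2610.20416.
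- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *JRSS B* 57.
- Bousquet, O. and Warmuth, M. (2002). Tracking a small set of experts by mixing past posteriors. *JMLR* 3.
- Gafni, T., Iyengar, G., and Zeevi, A. (2026a). The cost of learning under multiple change points. arXiv:2602.11406.
- Gafni, T., Iyengar, G., and Zeevi, A. (2026b). Data reuse in non-stationary learning. arXiv:2610.10340.
- Golubev, G. K. (2000). On filtering for a hidden Markov chain under square performance criterion. *Probl. Peredachi Inf.* 36(3).
- Hsu, D., Kakade, S., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Khasminskii, R. and Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.* 63.
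- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory* 44.
- Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.
- Shamir, G. and Costello, D. (2004). Universal lossless coding for sources with repeating statistics. *IEEE Trans. Inf. Theory* 50.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

## A Proof of the upper bound

### A.1 Proof outline and conventions

In all appendices, $\sigma=1$, $\Delta:=\Delta_{\min}$, and $h$ is sufficiently large. Sections A.2–A.4 analyze the tests and archives under the conditions
$$g\le\frac\Delta{20},\quad\ell g^2\ge48d,\quad q:=\sum_{j\ge\ell}e^{-jg^2/8}\le\frac18,\quad\ell\le h\le\Lambda\le h^2,\quad g^2\Lambda\ge128h.\tag{4}$$
Section A.5 extracts the constants, and Section A.6 concludes. The first $\Lambda$ rounds cost $O(\log^2T)=o(V_p)$ and are omitted from loss sums.

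Let $\bar\varepsilon_{t,j}$ be the noise part of $\bar X_{t,j}$. Theorem 2.1 of Hsu et al. (2012) implies
$$\mathbb P\big(\sqrt j\|\bar\varepsilon_{t,j}\|\ge\sqrt d+\sqrt{2u}\big)\le e^{-u}\qquad(u\ge0).\tag{5}$$
In particular,
$$\mathbb P(\|\bar\varepsilon_{t,j}\|\ge x)\le e^{-jx^2/8}\quad\text{whenever }jx^2\ge4d.\tag{6}$$
Windows at least $\Lambda$ rounds apart are independent. Hence, if $Y$ is a sum of indicators determined by the windows of distinct rounds, then
$$\operatorname{Var}Y\le2\Lambda\,\mathbb EY.\tag{7}$$

We use the following terms.

- The *age* $a_t$ is the number of earlier rounds in the segment containing $t$. Round $t$ is *settled* if $a_t\ge\Lambda$. At most $2S\Lambda$ rounds are unsettled.
- $\Gamma_m$ is the set of grid points within $3g$ of $\theta^{(m)}$. These sets are disjoint and have size $O(1)$.
- A round of class $m$ is *correct* if it has a nominee in $\Gamma_m$, and *incorrect* otherwise.
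- A batch is *noisy* if its noise average has norm greater than $g$.

### A.2 Nomination and veto

**Lemma A.1 (Nomination).** *A settled round is incorrect with probability at most $e^{-2h}$.*

*Proof.* Suppose at most $K/4$ batches are noisy. The grid point nearest to $\mu_t$ is within $g/2$ of it, so it qualifies in the vote. Every qualifying point is within $2g$ of the mean of some batch that is not noisy, and hence within $3g$ of $\mu_t$. The round is then correct. By (4) and (6), the remaining event has probability at most $2^Ke^{-K\ell g^2/32}\le e^{-g^2\Lambda/64}\le e^{-2h}$. ∎

**Lemma A.2 (Self-calibration).** *Let $h^+:=\lceil h+3\log\Lambda\rceil$.*

*(i) On every sample path, at most $2S$ rounds have $U_t\ge h^+$ and no veto.*

*(ii) The expected number of settled, correct, vetoed rounds is $O(S+\log^2T)$.*

*Proof.* (i) At unvetoed rounds with $U_t=u$, the counts in (2) are distinct positive integers below $\Lambda^3Te^{-u}$. Summing over $u\ge h^+$ gives at most $S/(1-e^{-1})\le2S$ rounds.

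(ii) Fix a settled round $t$. If it is correct, then $\|\bar X_{t,j}-z_t\|-3g\le\|\bar\varepsilon_{t,j}\|$ for all $j\le\Lambda$. By (5),
$$\mathbb P(t\text{ correct},\ U_t\ge u)\le\Lambda e^{-u}\quad\text{for all real }u.\tag{8}$$
Set $x_u:=\Lambda^3te^{-u}$. By (8), the levels with $x_u\le40S\Lambda$ together contribute probability at most $40S/(\Lambda t)$.

For any other integer level $u\ge0$, let $Y_u:=\#\{s\le t-\Lambda:U_s=u\}$. Separating unsettled rounds, settled incorrect rounds, and settled correct rounds gives
$$\mathbb EY_u\le2S\Lambda+Te^{-2h}+t\Lambda e^{-u}\le3S\Lambda+x_u/\Lambda^2\le x_u/4 .$$
A veto at level $u$ requires $Y_u\ge x_u-\Lambda\ge3x_u/4$. By (7) and Chebyshev's inequality, this has probability at most $2\Lambda/x_u$. Since $Y_u$ is independent of the window at $t$, level $u$ contributes at most $\Lambda e^{-u}\cdot2\Lambda/x_u=2/(\Lambda t)$.

There are $O(\log T)$ such levels. Counting the first $S$ rounds in full, the total is at most
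$$S+\sum_{S<t\le T}\frac{40S+O(\log T)}{\Lambda t}=O(S+\log^2T),$$
because $\sum_{S<t\le T}1/t\le h\le\Lambda$. ∎

The next lemma converts counts of rounds into loss.

**Lemma A.3 (Exceptional rounds).** *For every random set $A$ of rounds in $(\Lambda,T]$,*
$$\mathbb E\sum_{t\in A}\|\widehat\mu_t-\mu_t\|^p\le C(h/\ell)^{p/2}\,\mathbb E|A|+CS .$$

*Proof.* Let $\zeta_t$ be the largest norm of a batch noise average in the window. Every prediction lies within $5g$ of a batch mean, so
$$\|\widehat\mu_t-\mu_t\|\le\Delta_{\max}+5g+\zeta_t.\tag{9}$$
Put $x:=4\sqrt{h/\ell}\ge4$. A round with $\zeta_t\le x$ costs at most $Cx^p$. Integrating (6) gives $\mathbb E[\zeta_t^p;\zeta_t>x]\le CKx^pe^{-2h}\le Ce^{-h}$. Sum over $t$ and use $Te^{-h}=S$. ∎

### A.3 Control of the archives

Fix $z\in\Gamma_m$, and let $\xi_1,\xi_2,\dots$ be the noises of the successive entries of archive $z$. After time $T$, extend this list by fresh copies of the noise. The event that $X_s$ is the $i$th entry is determined before $\varepsilon_s$ is drawn. The $\xi_i$ are therefore i.i.d. with the original noise law (Doob's optional skipping).

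Write
$$W_n:=\xi_1+\dots+\xi_n,\qquad\bar\xi^z_N:=\frac{W_N-W_{\lfloor\eta N\rfloor}}{N-\lfloor\eta N\rfloor}.$$
Since $\|\bar\xi^z_N\|\le(4/N)\max_{i\le N}\|W_i\|$, Doob's $L_2$ inequality on dyadic ranges gives
$$\mathbb E\sup_{N\ge k}\|\bar\xi^z_N\|^2\le C/k\qquad(k>0).\tag{10}$$

Call an entry *foreign* if its class is not $m$. At a correct round that reuses archive $z$, projection cannot increase the error. Thus
$$\|\widehat\mu_t-\mu_t\|\le\|\bar\xi^z_{N_t(z)}\|+b_t,\tag{11}$$
where $b_t\le\Delta_{\max}$ is $\Delta_{\max}$ times the total weight of foreign entries in the average. Set $b_t=0$ at rounds that are not correct reuse rounds.

**Lemma A.4 (Total bias).** $\mathbb E\sum_tb_t\le CS\ell\log(e/\eta)$.

*Proof.* Let $F_z$ be the number of foreign entries of archive $z\in\Gamma_m$. At most $2S\ell$ rounds have age below $\ell$. A foreign sample of age $a_s\ge\ell$ passes (3) only if $\|\bar\varepsilon_{s,j}\|\ge\Delta-7g>g$ for $j=\min\{a_s,\Lambda\}$. By (6),
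$$\mathbb EF_z\le2S\ell+(S+1)q+Te^{-g^2\Lambda/8}\le CS\ell.\tag{12}$$

We now bound the exposure of entry $i$. Different reuses of archive $z$ have different values of $k=k_t(z)$, and each has $N\ge k/4$. Entry $i$ receives weight only when $\eta N<i\le N$, which forces $k<4i/\eta$. That weight is at most $2/N\le\min\{2/i,8/k\}$. Its total weight is therefore at most
$$\sum_{k\le4i}\frac2i+\sum_{4i<k<4i/\eta}\frac8k\le8\log(e/\eta).$$
Multiply by (12) and sum over the $O(1)$ points of $\bigcup_m\Gamma_m$. ∎

### A.4 Availability of the archives

Fix $n_0\ge32S\Lambda$. A round is *late* if it is settled and $n_t>n_0$, and *early* otherwise. The early rounds form a deterministic set of size $O(n_0)$. A late round is *regular* if it is correct, reuses an archive, and satisfies $N_t(z_t)\ge n_t/2$.

**Lemma A.5 (Availability).** *The expected number of late rounds that are not regular is $O(S+\log^3T)$.*

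*Proof.* Lemmas A.1 and A.2 account for incorrect and vetoed rounds. Any other late round $t$ of class $m$ is regular if $N_t(z)\ge n_t/2$ and $k_t(z)\le2n_t$ for every $z\in\Gamma_m$. Fix such a $z$.

Let $Y$ count the settled class-$m$ rounds up to $t$ that fail (3). Each fails with probability at most $q$, by (6). Hence $\mathbb EY\le qn_t\le n_t/8$. Unsettled rounds and the lag in the definition of $N_t(z)$ remove at most $4S\Lambda\le n_t/8$ further samples. Therefore
$$-4S\Lambda-Y\le N_t(z)-n_t\le F_z.\tag{13}$$
If $N_t(z)<n_t/2$, then $Y-\mathbb EY\ge n_t/4$. By (7), this has probability at most $4\Lambda/n_t$. These probabilities sum to $O(\Lambda\log T)=O(\log^3T)$.

Next, let $Y'$ count all settled incorrect rounds. Then $k_t(z)\le n_t+2S\Lambda+Y'$. Markov's inequality and Lemma A.1 give $\mathbb P(k_t(z)>2n_t)\le2Te^{-2h}/n_t$. As $n_t>S$, these probabilities sum to at most $2MhTe^{-2h}=O(S)$. ∎

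The nominee $z_t$ depends only on the window, while $N_t(z)$ and $\bar\xi^z_{N_t(z)}$ depend only on earlier data. For a late round of class $m$, independence gives
$$v_t:=\mathbb E\big[\|\bar\xi^{z_t}_{N_t(z_t)}\|^p;\ t\text{ regular}\big]\le\max_{z\in\Gamma_m}\mathbb E\big[\|\bar\xi^z_{N_t(z)}\|^p;\ N_t(z)\ge n_t/2\big]\le Cn_t^{-p/2},\tag{14}$$
where the last step uses (10).

### A.5 The leading constants

Consider GAR$(L)$ with $L\asymp h$, and set $n_0:=S\Lambda L^{1/10}\asymp SL^{13/10}$. Then $\ell g^2\asymp L^{7/10}$ and $g^2\Lambda\asymp L^{11/10}$. Thus (4) holds, and $q$ decays faster than every power of $L$.

**Lemma A.6 (Sharp estimation constant).** *Uniformly over late rounds, $v_t\le(c_p+o(1))n_t^{-p/2}$.*

*Proof.* We use the random-index argument of Anscombe (1952). Fix $z\in\Gamma_m$, and write $n=n_t$ and $N=N_t(z)$. By (12) and (13), $\mathbb E|N-n|\le CS\Lambda+qn$. The event $G:=\{|N-n|\le\eta n\}$ therefore satisfies
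$$\mathbb P(G^c)\le(CL^{-1/10}+q)/\eta=o(1).$$
By (10) and Hölder's inequality, $G^c$ contributes at most $Cn^{-p/2}\mathbb P(G^c)^{1-p/2}$ to the middle term of (14). On $G$,
$$(1-\eta)^2n\|\bar\xi^z_N\|\le\|W_n\|+\max_{|k-n|\le\eta n}\|W_k-W_n\|+\max_{k\le2\eta n}\|W_k\| .$$
Both maxima have $L_2$ norm $O(\sqrt{\eta n})=o(\sqrt n)$.

It remains to show that $\mathbb E\|W_n/\sqrt n\|^p\le c_p+o(1)$ uniformly in the noise law. Any sequence of admissible laws has bounded third moments, and has a subsequence whose covariances converge to some $\Sigma\preceq I$. Along this subsequence, Lyapunov's theorem gives $W_n/\sqrt n\Rightarrow\Sigma^{1/2}Z$. The $p$th moments converge, because $p<2$ and the second moments are bounded. Finally, $\|\Sigma^{1/2}Z\|\le\|Z\|$. ∎

**Lemma A.7 (Loss on an interval).** *Let $1\le p<2$ and $L\asymp h$. Uniformly over intervals $J\subseteq[2,T]$, the policy GAR$(L)$ satisfies*
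$$\mathbb E\sum_{t\in J}\|\widehat\mu_t-\mu_t\|^p\le c_p\sum_{t\in J}n_t^{-p/2}+2\Delta^{p-2}hS_J+o(V_p+D_p),$$
*where $S_J$ is the number of changes in $J$.*

*Proof.* Since $b_t$ is bounded and $p\ge1$, Lemma A.4 gives $\mathbb E\sum_tb_t^p=o(Sh)$.

**Step 1 - Regular rounds.** Apply Minkowski's inequality to (11), and use Lemma A.6 and (1). The regular rounds in $J$ cost at most $c_p\sum_{t\in J}n_t^{-p/2}+o(V_p+D_p)$.

**Step 2 - Exceptional rounds.** Let $A$ contain the late rounds that are not regular, together with the early rounds of the following four kinds.

- The age is below $\ell$. There are at most $2S\ell$ such rounds.
- At least $K/8$ batches contain more than one class. Each change lies in at most $\Lambda$ windows, so there are at most $8S\ell$ such rounds.
- Some batch is noisy. The expected number of such early rounds is $O(n_0Ke^{-\ell g^2/8})=o(S)$.
- There is no veto and $U_t\ge h^+$. There are at most $2S$ such rounds.

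With Lemma A.5, this gives $\mathbb E|A|=O(S\ell+\log^3T)$. Since $\ell=o(h)$ and $p<2$, we have $\ell(h/\ell)^{p/2}=o(h)$. Lemma A.3 then bounds the loss on $A$ by $o(V_p+D_p)$.

Every remaining round is early and lies outside $A$.

**Step 3 - No reuse, or correct reuse.** Without reuse, the error is $\|\bar\varepsilon_{t,\ell}\|$. The early set is deterministic, so these rounds cost $O(n_0\ell^{-p/2})=O(SL^{9/10})$.

The $i$th correct early reuse of a given archive has $N\ge i/4$. By (10) and (11), all correct early reuses together cost $O(n_0^{1-p/2})+o(Sh)=o(Sh)$.

**Step 4 - Incorrect reuse.** Consider an incorrect reuse at $t\notin A$. More than $5K/8$ batches contain a single class and have mean within $2g$ of $z_t$. None is noisy, so each of their classes is within $3g$ of $z_t$. By separation, they all belong to one class $m'$, which therefore fills more than $5\Lambda/8$ positions of the window. Since the round is incorrect, $\delta:=\|\theta^{(m')}-\mu_t\|\ge\Delta$. The prediction error is at most $\delta+6g$.

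Take $j:=\ell\lfloor\min\{a_t,\Lambda\}/\ell\rfloor$. The last $j$ observations form batches of the current class, none of them noisy. Hence $\|\bar X_{t,j}-z_t\|\ge\delta-4g$. Since $U_t<h^+$,
$$\sqrt j\,(\delta-7g)\le\sqrt d+\sqrt{2h^+}.$$
As $\ell=o(h)$ and $h=o(\Lambda)$, it follows that $a_t\le(2+o(1))h/\delta^2$.

Two such rounds in one segment are therefore less than $\Lambda/4$ apart. Their windows together cover fewer than $5\Lambda/4$ positions, so they must have the same class $m'$ and the same $\delta$. The segment consequently pays at most
$$(2+o(1))\frac h{\delta^2}(\delta+6g)^p\le(2+o(1))\Delta^{p-2}h .$$
At most $S_J+1$ segments meet $J$, and $h=o(V_p)$. ∎

### A.6 Combining the bounds

*Proof of Theorem 4.1.* For GAR$(h)$, apply Lemma A.7 with $J=[2,T]$ and use (1).

For anytime GAR, the condition $S\le T^{1-\beta}$ gives $h\asymp\log T$. Inequality (9) holds for every tuning, and $\mathbb E\zeta_t^2\le Kd$. Each round therefore has expected loss $O(\log T)$, so the rounds $t\le T^{(2-p)/4}$ cost $o(V_p)$.

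The later rounds form $O(1)$ intervals, on each of which $L_t$ is constant and of order $h$. Sum Lemma A.7 over these intervals and use (1). ∎

## B Proof of the lower bound

We prove Theorem 4.2 by bounding the Bayes regret under a prior on $\mathcal E^{\rm G}$.

**Step 1 - Construction.** Fix $\gamma\in(0,1/4)$ with $(M-1)(\Delta+2\gamma)+2\gamma\le\Delta_{\max}$, and let $e_1$ be a unit vector. Draw the $\theta^{(m)}$ independently and uniformly from the balls $\mathcal B_m$ of radius $\gamma$ centered at $(m-1)(\Delta+2\gamma)e_1$. The separation and diameter conditions hold.

The first phase visits classes $1,\dots,M$ for $\lfloor(1-\gamma)T/M\rfloor$ rounds each. The second phase has $S-M+1$ blocks of length $H:=\lfloor\gamma T/S\rfloor$. Each block contains one change between classes $M$ and $M-1$, at an independent uniform position. The mean is constant afterward. There are exactly $S$ changes.

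**Step 2 - Estimation cost.** Consider a first-phase round preceded by $k\ge1$ samples of its class $m$, with average $\bar X$. The posterior of $\theta^{(m)}$ is $\mathcal N(\bar X,I/k)$ conditioned on $\mathcal B_m$. On $\mathcal B_m$, its density is at least the unconditioned density.

Let $f(x):=\min\{\|x\|^p,b\}$ for some $b>0$. The sublevel sets of $f$ are symmetric and convex, so Anderson's (1955) inequality gives $\mathbb Ef(y+Z)\ge\mathbb Ef(Z)$ for every $y$. Every prediction therefore satisfies
$$k^{p/2}\,\mathbb E\|\widehat\mu_t-\theta^{(m)}\|^p\ge\mathbb Ef(Z)-b\,\mathbb P\big(\bar X+Z/\sqrt k\notin\mathcal B_m\big).$$
The last probability tends to zero as $k\to\infty$. Letting $b\to\infty$ afterward, the Bayes loss is at least $(c_p-o(1))k^{-p/2}$. Summing over the first phase gives $(1-\gamma)^{1-p/2}(1-o(1))V_p$.

**Step 3 - Detection cost.** Fix a block, and condition on the classes, the preceding history, and the policy's randomness. Use local times $1,\dots,H$. The jump has size $\delta\in[\Delta,\Delta+4\gamma]$.

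Let $\mathbb P_\tau$ be the law with a change at $\tau$, and $\mathbb P_\infty$ the law without a change. Let $A_t$ be the event that $\widehat\mu_t$ is farther than $\gamma\delta$ from the pre-change mean. Set
$$\Phi:=\sum_{t\le(1-\gamma)H}\mathbb P_\infty(A_t).$$
For these $t$, the prior gives $\tau>t$ with probability at least $\gamma$. The Bayes loss of the block is thus at least $\gamma(\gamma\delta)^p\Phi$. If $\Phi\ge\log^2H$, this already exceeds the bound (15) below. Assume therefore that $\Phi<\log^2H$.

Let $k_0:=\lfloor2(1-\gamma)\delta^{-2}\log H\rfloor$ and $0\le k<k_0$. The prediction at time $\tau+k$ uses $k$ post-change samples. Under $\mathbb P_\tau$, their log-likelihood ratio is $\mathcal N(k\delta^2/2,k\delta^2)$. It exceeds $(1-\gamma/2)\log H$ with probability $o(1)$, uniformly in $k$. Hence
$$\mathbb P_\tau(A_{\tau+k})\le H^{1-\gamma/2}\,\mathbb P_\infty(A_{\tau+k})+o(1),$$
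and so
$$\frac1H\sum_{\tau\le(1-\gamma)H-k_0}\mathbb P_\tau(A^c_{\tau+k})\ge1-\gamma-H^{-\gamma/2}\Phi-o(1)=1-\gamma-o(1).$$
On $A^c_{\tau+k}$, the error is at least $(1-\gamma)\delta$. Summing over $k$, the block costs at least
$$(2-o(1))(1-\gamma)^{p+2}(\Delta+4\gamma)^{p-2}\log H.\tag{15}$$

**Step 4 - Adding the costs.** We have $\log H=(1+o(1))h$ and $(M-1)h=o(V_p)$. The phases and blocks are disjoint, so their losses add. Letting $h\to\infty$ and then $\gamma\to0$ proves the theorem. ∎

## C Proof of Theorem 4.4

Theorem 4.2 gives the Gaussian lower bound and the term $T^{1-p/2}$ over $\mathcal E$. Three bounds remain.

### C.1 The contamination lower bound

We may assume $S\ge2M$, since otherwise $S^pT^{1-p}=O(T^{1-p/2})$. Put $n:=\lfloor T/2\rfloor$ and $r:=S/(8T)$. For $t\le n$, generate
$$X_t=\Delta\omega_te_1+G_t,\qquad\omega_t\sim\mathrm{Bernoulli}(r),\quad G_t\sim\mathcal N(0,I/2),$$
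with all variables independent. These data have two explanations.

*Spikes as noise.* In environment $\nu_0$, the mean equals $r\Delta e_1$ for $t\le n$, and the noise is $G_t+\Delta(\omega_t-r)e_1$. The inequality of Kearns and Saul (1998) states that
$$\log\mathbb Ee^{\lambda(\omega_t-r)}\le\frac{(1-2r)\lambda^2}{4\log((1-r)/r)}\qquad(\lambda\in\mathbb R).$$
Since $r\to0$, this noise eventually has variance proxy at most 1. The last $T-n$ rounds contain $S$ changes and visit all the classes $(r+j)\Delta e_1$, $0\le j<M$.

*Spikes as changes.* In environment $\nu_\omega$, the mean equals $\Delta\omega_te_1$ for $t\le n$, and the noise is $G_t$. By Markov's inequality, the event $\Omega:=\{\sum_{t\le n}\omega_t\le S/4\}$ has probability at least $3/4$. On $\Omega$, the first $n$ rounds contain at most $S/2$ changes. We complete the path so that it has exactly $S$ changes and visits all the classes $j\Delta e_1$, $0\le j<M$.

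Thus $\nu_0\in\mathcal E$, and $\nu_\omega\in\mathcal E$ for $\omega\in\Omega$. Under this coupling the policy sees the same data in both environments, and the two means differ by at least $r\Delta$ at every $t\le n$. Since $\|x-y\|^p$ is a metric,
$$R_p(\pi;\nu_0)+\mathbb E\big[\mathbf 1_\Omega R_p(\pi;\nu_\omega)\big]\ge\tfrac34(n-1)(r\Delta)^p .$$
It follows that $R_p^\star(\mathcal E)\gtrsim S^pT^{1-p}$.

### C.2 The upper bound for an unknown noise law

Run GAR with $g=\Delta/20$, $\eta=1/4$, a sufficiently large constant $\ell$, and $K=\lceil3h\rceil$. Conditions (4) hold. Take $n_0=32S\Lambda$.

By Lemma A.5, the expected number of rounds that are not regular, including early rounds, is $O(Sh+\log^3T)$. By Lemma A.3, they cost $O(Sh^2+\log^4T)$. This is within the claimed bound, because $Sh^2=O(Se^{(1-p)h})=O(S^pT^{1-p})$.

By (11), (14), Hölder's inequality and Lemma A.4, the regular rounds cost at most
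$$C\sum_tn_t^{-p/2}+T^{1-p}\Big(\mathbb E\sum_tb_t\Big)^p=O\big(T^{1-p/2}+S^pT^{1-p}\big).$$

### C.3 The upper bound for Gaussian noise

**Step 1 - The policy.** Let $\Lambda:=\lceil C_0h\rceil$ and $y_t:=\bar X_{t,\Lambda}$. By (6), we can choose $C_0$ so that $\mathbb P(\|y_t-\mu_t\|>\Delta/4)\le e^{-2h}$ whenever $a_t\ge\Lambda$.

For $t\le\Lambda+1$, predict $X_{t-1}$. Otherwise, put $n:=t-\Lambda-1$ and compute
$$\widehat m_\alpha:=\frac1n\sum_{s\le n}\mathrm{He}_\alpha(X_s-y_t),\qquad|\alpha|\le2M-1 .$$
Here $\mathrm{He}_\alpha$ is the product Hermite polynomial, which satisfies $\mathbb E\,\mathrm{He}_\alpha(x+Z)=x^\alpha$.

Consider the probability measures with at most $M$ atoms, pairwise at least $\Delta$ apart and of norm at most $2\Delta_{\max}$. Let $\widehat P$ minimize $\max_\alpha|\int x^\alpha d\widehat P-\widehat m_\alpha|$ over this compact set. Predict $y_t$ plus an atom of $\widehat P$ of smallest norm.

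**Step 2 - Rounds with a poor center.** The error is always at most $2\Delta_{\max}+\|y_t-\mu_t\|$. Rounds with $a_t\le\Lambda$ therefore cost $O(Sh)$ in total. At the other rounds, the event $\|y_t-\mu_t\|>\Delta/4$ costs $O(e^{-h})$ by Cauchy–Schwarz, for a total of $O(S)$.

**Step 3 - The remaining rounds.** Let $a_t>\Lambda$, and condition on a value of $y_t$ for which $x^*:=\mu_t-y_t$ has norm at most $\Delta/4$. The measure $P:=n^{-1}\sum_{s\le n}\delta_{\mu_s-y_t}$ is feasible. It puts mass $w=(n_t-\Lambda-1)/n>0$ at $x^*$.

The samples $X_1,\dots,X_n$ are independent of $y_t$. Hence each $\widehat m_\alpha$ is unbiased for the corresponding moment of $P$, with variance $O(1/n)$. By the choice of $\widehat P$, the moments of $P$ and $\widehat P$ up to order $2M-1$ differ by $O(n^{-1/2})$ in expectation.

Let $\rho$ be the distance from $x^*$ to the nearest atom of $\widehat P$, and suppose $\rho>0$. List as $x_1,\dots,x_k$ the atoms of $\widehat P$ and the atoms of $P$ other than $x^*$, so that $k\le2M-1$. Define
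$$Q(x):=\prod_{i\le k}\Big\langle x-x_i,\frac{x^*-x_i}{\|x^*-x_i\|}\Big\rangle .$$
This polynomial has bounded coefficients, and $\int Q\,d(P-\widehat P)=wQ(x^*)$. By separation, every $x_i$ other than the nearest atom of $\widehat P$ is at least $\Delta/2$ from $x^*$. Thus $Q(x^*)\ge c\rho$, and
$$\mathbb E[\rho\mid y_t]\le\frac C{w\sqrt n}\le\frac{C\sqrt T}{n_t-\Lambda-1}.$$

If $\rho<\Delta/4$, the atom nearest to $x^*$ has norm below $\Delta/2$, so the policy selects it. Otherwise, the error is at most $3\Delta_{\max}\le C\rho$. In both cases the error is $O(\rho)$. By Jensen's inequality, these rounds cost at most
$$CM\sum_{j\le T}(\sqrt T/j)^p=O(T^{1-p/2}).$$
This completes the proof of Theorem 4.4. ∎

## D Proof of Proposition 4.5

Fix $a\in(0,1)$, and set $f_{n,i}:=(1-an/i)_+$ for $i\le n$. Then
$$\frac{\|f_n\|^2}n\to\phi(a):=\int_a^1(1-a/u)^2\,du=1-a^2+2a\log a .$$
By Cauchy–Schwarz, $\|w_n\|\|f_n\|\ge1-an\sum_iw_{n,i}/i$. Divide by $n$, sum over $n\le N$, and apply the budget to obtain
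$$\sum_{n\le N}\frac{\|w_n\|\|f_n\|}n\ge(1-aB)\sum_{n\le N}\frac1n .$$
Suppose $\sum_{n\le N}\|w_n\|\le2\kappa\sqrt N$ for all large $N$. Summation by parts bounds the left side by $(\kappa\sqrt{\phi(a)}+o(1))\log N$. Hence $\kappa\ge(1-aB)/\sqrt{\phi(a)}$, which proves the first inequality.

As $a\to0$, this ratio equals $1+a(\log(1/a)-B)+o(a)$, and so it exceeds 1 for small $a$. ∎
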